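# An Effective-Resistance Law for Optimal Output Containment of Linear Heterogeneous Multi-agent Systems with Noisy Relative Output Measurements

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines, up to constant factors, how accurately heterogeneous linear followers can be held at their assigned points in the leaders' convex hull when they have only noisy relative output measurements. The noises are white and Gaussian, the models are known, and communication along the edges is noise-free. The answer is electrical: each sensor is a resistor, the leaders are grounded, and each follower is tied to ground through the inverse of its own output spectrum. Let the followers be drawn from a finite set of multivariable models, possibly unstable and non-minimum phase, that satisfy standard stabilizability, detectability, rank and regulator conditions. Then the optimal containment cost of a follower is comparable to one plus its effective resistance integrated over frequency, plus its resistances at its own unstable poles. The constants do not depend on the graph, the weights, the number of agents or the placement of the models. For scalar outputs without exponentially unstable modes, no finite set of models is needed: the optimal estimation error is comparable to the resistance integral, with a constant that depends only on the maximal order and on the damping of the noise zeros. For a finite set of models on a bidirectional graph with unit weights, a fast consensus protocol with logarithmically many states per follower attains the optimal cost up to a constant factor.

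## 1. Introduction

Containment control steers a group of followers into the region spanned by several leaders [1,2]. It suits teams in which only a few agents can afford absolute positioning, while the others sense their neighbors. Mazouchi et al. [3] posed the optimal version of this problem for followers of different dynamics and dimensions that measure only relative outputs. On acyclic graphs they combined a distributed observer with optimal gains designed for the true state, and argued that large observer gains make the estimation error negligible. Related observer designs for heterogeneous agents appear in Grip et al. [4] and Wu et al. [5].

With noisy sensors, large gains no longer make that error negligible. A more basic question then comes before any design: how well can a follower far from the leaders be contained, and how does this depend on the graph and on the dynamics of the agents in between?

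For constant unknowns the answer is classical. Barooah and Hespanha [6,7] showed that the variance of the best linear unbiased estimate from relative measurements is an effective resistance. For moving agents, the results known to us concern special classes. Mourikis and Roumeliotis [8] bound the localization covariance of robots with odometry, and Xiong et al. [9] study the Fisher information of large localization networks. Bamieh et al. [10] and Tegling et al. [11] derive scaling laws for identical single and double integrators on tori under local feedback. Zelazo and Mesbahi [12] compute norms of heterogeneous relative sensing networks for analysis and topology design. We know of no law for the optimal causal error of general heterogeneous agents on general graphs.

Heterogeneous networks cannot be diagonalized by the Laplacian. An estimator that sees the future can still work one frequency at a time, and this gives a resistance formula. The difficulty is to show that causality costs only a factor independent of the network. The identity of Guo et al. [13] relates filtering and smoothing errors of the measured signal, but an absolute output is not measured here.

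**Contributions.** Under Assumptions 1–3 below, we prove the following.

1. For followers from any finite set of multivariable models, the optimal cost of follower $i$ is comparable to $1+\mathcal I_i$, where $\mathcal I_i$ is the resistance index (6). The constants are uniform over all weighted digraphs (Theorems 1 and 3).
2. For scalar outputs without exponentially unstable modes, the optimal estimation error is comparable to $\mathcal I_i$ even when all followers are different. The constant depends only on the maximal order and on the damping of the noise zeros (Theorem 2). Neither the stability condition nor the dependence on damping can be removed.
3. For a finite set of models and bidirectional links, a neighbor-to-neighbor protocol is optimal up to a constant factor. With unit weights it uses $O(\log n)$ states per follower, where $n$ is the number of followers (Theorem 4).
4. The law yields explicit scalings. For instance, one anchor keeps the cost bounded on arbitrarily large square grids, for any finite set of models without exponentially unstable modes.

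Section 2 collects facts on resistor networks. Section 3 formulates the problem and proves the lower bound. Section 4 constructs observers that match it, and Section 5 solves the control problem. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb C_+$ for the open right half-plane. A rational matrix is *stable* if it has no finite pole in $\overline{\mathbb C}_+$. The Hardy space $H^2$ of $\mathbb C_+$ carries the norm $\|X\|_2^2=\frac1{2\pi}\int\operatorname{tr}X(j\omega)X(j\omega)^*\,d\omega$. The letter $c$ denotes a positive constant that may change from line to line and never depends on the graph or its weights. The relation $\asymp$ means equality up to such constants.

### 2.2 Graph Theory

The agents form a directed graph with $n$ followers and at least one leader. An edge from $l$ to $k$ has weight $a_{kl}>0$. Leaders have no incoming edges, and cycles are allowed.

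**Assumption 1.** Every follower can be reached from a leader along a directed path.

Fix a follower $i$. Let $\mathcal A$ consist of $i$ and all followers with a directed path to $i$. Every edge that ends in $\mathcal A$ starts in $\mathcal A$ or at a leader. For $f:\mathcal A\to\mathbb C^q$, extended by zero to the leaders, let $\nabla f$ be the vector with blocks $\sqrt{a_{kl}}(f_k-f_l)$, indexed by these edges. Then
$$|\nabla f|^2=\mathcal E(f)+\sum_{k\in\mathcal A}a_k^0|f_k|^2,$$
where $\mathcal E$ collects the edges between followers and $a^0_k$ is the total weight from leaders to $k$.

For scalar $f$, let $L_0$ and $L$ be the symmetric matrices of $\mathcal E(f)$ and $|\nabla f|^2$. The matrix $L_0$ is the Laplacian of a connected undirected graph, and $L$ is positive definite. For a nonzero vector $W\ge0$ of conductances to ground, put
$$G(W)=(L_0+\operatorname{diag}W)^{-1}.$$
Multiplication by such a matrix is called a *solve*.

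**Lemma 1.** Let $G=G(W)$.

(a) One has $0<G_{kl}\le G_{kk}$ and $\sum_lG_{kl}W_l=1$. Each entry of $G$ is nonincreasing in $W$, and $G_{kk}(\kappa W)\le\max(1,1/\kappa)G_{kk}(W)$ for $\kappa>0$.

(b) For every $f$ and $k$, $\ \sum_lG_{kl}W_l|f_l-f_k|^2\le G_{kk}\,\mathcal E(f)$.

(c) If $W=\sum_\alpha W^\alpha$ with $W^\alpha\ge0$, then for any scalars $t^\alpha_k$,
$$\min_x\Big[\mathcal E(x)+\sum_{\alpha,k}W^\alpha_k|x_k-t^\alpha_k|^2\Big]=\frac12\sum_{\alpha,\beta,k,l}W^\alpha_kG_{kl}W^\beta_l\,|t^\alpha_k-t^\beta_l|^2 .$$
In particular, $\sum_{k,l}W_kG_{kl}W_l|f_k-f_l|^2\le2\mathcal E(f)$.

*Proof.* Part (a) follows from the maximum principle, the identity $(L_0+\operatorname{diag}W)\mathbf 1=W$, the resolvent identity and operator monotonicity of the inverse.

For (b) we use the usual ground-state argument. Assume $f_k=0$ and put $\varphi_l=G_{kk}-G_{kl}+\varepsilon$ with $\varepsilon>0$. Then $0<\varphi_l\le G_{kk}+\varepsilon$, and $(L_0\varphi)_l=G_{kl}W_l$ for $l\ne k$. On each edge,
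$$|f_l-f_m|^2\ge(\varphi_l-\varphi_m)\big(|f_l|^2/\varphi_l-|f_m|^2/\varphi_m\big).$$
Weighted summation gives $\mathcal E(f)\ge\sum_lG_{kl}W_l|f_l|^2/\varphi_l$. Now let $\varepsilon\to0$.

Part (c) is Kron reduction [14]. The minimum equals $\sum W^\alpha_k|t^\alpha_k|^2-\sum W^\alpha_kG_{kl}W^\beta_l\,\overline{t^\alpha_k}\,t^\beta_l$, and (a) turns this into the stated sum. For the last claim, work with each coordinate of $f$ and take $t^\alpha=x=f$. ∎

## 3. Output Containment Control: Formulation and a Lower Bound

The followers, leaders and sensors obey
$$dx_k=(A_kx_k+B_ku_k)\,dt+E_k\,dw_k,\qquad y_k=C_kx_k\in\mathbb R^q,\tag{1}$$
$$\dot\eta_l=S\eta_l,\qquad y_l=D\eta_l,\tag{2}$$
$$dz_{kl}=\sqrt{a_{kl}}\,(y_k-y_l)\,dt+dv_{kl}.\tag{3}$$
Follower $k$ measures $z_{kl}$ on each incoming edge, so $a_{kl}$ is the precision of that sensor. The $w_k$ and $v_{kl}$ are independent standard Brownian motions, independent of the Gaussian initial states. The leaders' states are deterministic and are broadcast.

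**Assumption 2.** The pairs $(A_k,B_k)$ and $(A_k,E_k)$ are stabilizable and $(A_k,C_k)$ is detectable. The matrix $\Phi_k(s)=C_k(sI-A_k)^{-1}E_k$ has full row rank and no transmission zeros on the imaginary axis.

The conditions involving $E_k$ hold whenever $E_k$ is invertible and $C_k$ has full row rank.

**Assumption 3.** The matrix $S$ is marginally stable, and the equations $\Pi_kS=A_k\Pi_k+B_k\Gamma_k$, $\ C_k\Pi_k=D$ are solvable.

As in [3], define $\eta_k^*$ by $\sum_la_{kl}(\eta_k^*-\eta_l^*)=0$ for followers and by $\eta_l^*=\eta_l$ for leaders. Each $\eta_k^*$ is a convex combination of the leaders' states [2]. The containment error is $\bar e_i=y_i-D\eta_i^*$. Its norm differs from the distance of $y_i$ to the leaders' convex hull by at most the diameter of that hull, which is bounded in time.

Let $\mathcal Z_i$ be the filtration generated by the measurements on edges ending in $\mathcal A$, with the contributions of inputs and leaders removed. A protocol is *admissible* if each $u_i$ is $\mathcal Z_i$-progressively measurable and mean-square integrable on bounded intervals. This covers well-posed causal feedback laws, linear or not, whose messages travel along the edges. Message sizes are unrestricted.

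**Problem 1.** For fixed $\gamma>0$, determine the infimum $J_i^*$ over admissible protocols of
$$J_i=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big(|\bar e_i|^2+\gamma|u_i-\Gamma_i\eta_i^*|^2\big)\,dt.\tag{4}$$

Take a left coprime polynomial factorization $\Phi_k=M_k^{-1}N_k$. By Assumption 2 there is a square real polynomial matrix $\tilde N_k$, with Hurwitz determinant, such that $\tilde N_k\tilde N_k^*=N_kN_k^*$ on the imaginary axis. Define
$$Y_k=\tilde N_k^{-1}M_k,\qquad U_k=Y_k\Phi_k=\tilde N_k^{-1}N_k .$$
Both are stable. On the imaginary axis, $U_kU_k^*=I$ and $Y_k^*Y_k=(\Phi_k\Phi_k^*)^{-1}$. Thus $Y_k$ whitens the noise-driven output. Its inverse is strictly proper, with poles among those of $(sI-A_k)^{-1}$. For example, a follower $M_k(d/dt)y_k=u_k+\dot w_k$ has $Y_k=M_k$.

**Definition 1.** Let $\mathcal D(s)y=\big((Y_k(s)y_k)_{k\in\mathcal A},\nabla y\big)$. The *resistance* of follower $i$ at $s\in\overline{\mathbb C}_+$ and its *resistance index* are
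$$\rho_i(s)=\max_{y\ne0}\frac{|y_i|^2}{|\mathcal D(s)y|^2},\tag{5}$$
$$\mathcal I_i=\frac1{2\pi}\int_{-\infty}^\infty\rho_i(j\omega)\,d\omega+\sum_\lambda2(\operatorname{Re}\lambda)\,\rho_i(\lambda).\tag{6}$$
The sum runs over the distinct eigenvalues of $A_i$ in $\mathbb C_+$.

For $q=1$, $\rho_i(s)$ is the effective resistance from $i$ to ground when the edges have conductances $a_{kl}$, the leaders are grounded, and follower $k$ is tied to ground by the conductance $|Y_k(s)|^2$. In general,
$$\rho_i(s)\le\min\{1/\lambda_{\min}(L),\ \|Y_i(s)^{-1}\|^2\},\tag{7}$$
so $\mathcal I_i$ is finite.

Let $\Sigma_i=\lim_{t\to\infty}\mathbb E|y_i-\mathbb E[y_i\mid\mathcal Z_i(t)]|^2$ be the optimal estimation error. It does not depend on the admissible protocol. Let $\mathsf e_i$ denote the map $y\mapsto y_i$.

**Lemma 2.** Under Assumptions 1 and 2,
$$\Sigma_i=\min\{\|X\|_2^2:\ X\in H^2,\ X(s)\mathcal D(s)=\mathsf e_i\}.\tag{8}$$
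Consequently,
$$\Sigma_i\ge\frac1{2\pi}\int\rho_i(j\omega)\,d\omega,\qquad \Sigma_i\ge2(\operatorname{Re}\lambda)\rho_i(\lambda)\quad\text{for all }\lambda\in\mathbb C_+.\tag{9}$$

*Proof.* Let $A,C,E,\Phi,Y,U,M,N,\tilde N$ denote block diagonal matrices over $\mathcal A$. Since $\nabla$ is injective, $(A,\nabla C)$ is detectable. The Kalman–Bucy covariance therefore converges to the positive semidefinite solution $P$ of
$$AP+PA^T+EE^T=PC^T\nabla^T\nabla CP.\tag{10}$$
By the duality of filtering and control [15], $\Sigma_i$ is the minimum of $\|\xi E\|_{L^2}^2+\|\theta\|_{L^2}^2$ subject to $\dot\xi=\xi A-\theta\nabla C$ and $\xi(0)=\mathsf e_iC$.

Pass to Laplace transforms, and put $\phi=\mathsf e_i-\theta\nabla$ and $\psi=\phi Y^{-1}$. Then $\xi E=\phi\Phi=\psi U$, and $X=[\psi,\ \theta]$ satisfies $X\mathcal D=\mathsf e_i$. If $\psi\in H^2$, then $\psi U\in H^2$ with the same norm.

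Conversely, let $\theta$ and $\phi\Phi$ belong to $H^2$. A Bezout identity $MZ_1+NZ_2=I$ gives $\psi=(\phi Z_1+\phi\Phi Z_2)\tilde N$, so $\psi$ is analytic in $\mathbb C_+$. Since $U$ is rational, $UU^*\ge I/2$ outside a compact subset of $\mathbb C_+$. Hence $\psi\in H^2$.

Complex $X$ give no advantage, because $\frac12\big(X(s)+\overline{X(\bar s)}\big)$ is feasible and has no larger norm. This proves (8).

Finally, $X\mathcal D=\mathsf e_i$ implies $\|X(s)\|^2\ge\rho_i(s)$. Integrating over the axis, or using $\|X(\lambda)\|^2\le\|X\|_2^2/(2\operatorname{Re}\lambda)$, gives (9). ∎

**Remark 1.** At each $s$, least squares gives a left inverse of $\mathcal D(s)$ whose $i$th block row has squared norm exactly $\rho_i(s)$. It is generally not analytic in $s$, so it is not causal. The task is to find an analytic left inverse that is nearly as small.

## 4. Observers That Attain the Resistance Bound

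### 4.1 Multivariable Followers from a Finite Set of Models

We first construct left inverses near one point $\lambda$. Output coordinates are eliminated one at a time, and differences between models become new measurements of the remaining coordinates. The induction is similar in spirit to Shvartsman's for Lipschitz selections [16].

Fix a finite list of rational rows $h_\alpha(s)$ of length $q$, none with a pole at $\lambda$. Give each row a vector $V^\alpha\ge0$ of conductances on $\mathcal A$. A *data set* is $d=(f,(d^\alpha)_\alpha)$, with $f:\mathcal A\to\mathbb C^q$ and $d^\alpha:\mathcal A\to\mathbb C$. Its seminorm is given by
$$\|d\|^2=\mathcal E(f)+\sum_{\alpha,k}V^\alpha_k|d^\alpha_k|^2 .$$
Entries with zero conductance are ignored. The *exact data* $d_s(y)$ have $f=y$ and $d^\alpha_k=h_\alpha(s)y_k$. In the next lemma, $\rho_k(s)$ denotes the least constant, possibly infinite, such that $|y_k|^2\le\rho_k(s)\|d_s(y)\|^2$ for all $y$.

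**Lemma 3.** There are constants $\delta_0,c>0$, an integer $p$, and a finite set $\mathcal S$ of scalar rational functions without poles in $|s-\lambda|\le\delta_0$, all depending only on the list and on $\lambda$, with the following property. If $\delta\in\mathbb C$, $|\delta|\le\delta_0$ and every $\rho_k(\lambda+\delta)$ is finite, then there is a map
$$X[\delta](s)=\sum_{\phi\in\mathcal S}\sum_{r=0}^p\phi(s)\Big(\frac\delta{s-\lambda}\Big)^rX_{\phi,r}\tag{11}$$
with $X[\delta](s)\,d_s(y)=y$ identically in $s$ and $y$. The linear maps $X_{\phi,r}$ are independent of $s$ and satisfy
$$|(X_{\phi,r}d)_k|^2\le c\,\rho_k(\lambda+\delta)\,\|d\|^2 .\tag{12}$$
Each is composed of at most $c$ solves and nodewise linear operations.

*Proof.* Take $\lambda=0$. Call a map *expandable* if it has the form (11), with scalar functions, exponents and numbers of operations controlled by the list alone. A bound on an expandable map means a bound on each of its coefficient maps. Sums and compositions of expandable maps are expandable. We use induction on $q$. For $q=0$ there is nothing to prove.

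*Step 1: normalization.* Delete identically zero rows, and write $h_\alpha=s^{r_\alpha}\tilde h_\alpha$ with $\tilde h_\alpha(0)\ne0$. After a unitary change of coordinates, every $\tilde h_\alpha(0)$ has a nonzero first entry. Thus
$$h_\alpha(s)=s^{r_\alpha}\epsilon_\alpha(s)\,(1,\ b_\alpha(s)),$$
where $\epsilon_\alpha$, $1/\epsilon_\alpha$ and $b_\alpha$ have no poles in $|s|\le\delta_0$ if $\delta_0$ is small.

Put $W^\alpha=|\delta|^{2r_\alpha}V^\alpha$ and delete the rows with $W^\alpha=0$. Only finitely many sublists can result. Replace each remaining row by $(1,b_\alpha)$, its conductances by $W^\alpha$, and its data by
$$s^{-r_\alpha}\epsilon_\alpha^{-1}d^\alpha=(\delta/s)^{r_\alpha}\epsilon_\alpha^{-1}\cdot\delta^{-r_\alpha}d^\alpha .$$
This replacement is expandable and bounded. It sends exact data to exact data and changes $\rho_k(\delta)$ by a bounded factor. It therefore suffices to treat the normalized problem.

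Write $y_k=(x_k,y_k')$ with $x_k$ scalar, and let $f'$ be the last $q-1$ coordinates of $f$. Put $W=\sum_\alpha W^\alpha$. This vector is nonzero, since otherwise constant $y$ would make $\rho_k(\delta)$ infinite. Let $G=G(W)$. Testing with $y'=0$ shows that
$$G_{kk}\le\rho_k(\delta).\tag{13}$$

*Step 2: averaging.* Define
$$\pi_k^\beta=\sum_lG_{kl}W_l^\beta,\qquad \bar d_k^\beta=\frac1{\pi_k^\beta}\sum_lG_{kl}W^\beta_l\big[d^\beta_l+(1,b_\beta(s))(f_k-f_l)\big].$$
Then $\pi_k^\beta>0$ and $\sum_\beta\pi_k^\beta=1$. On exact data, $\bar d^\beta_k=x_k+b_\beta y_k'$.

The map $d\mapsto\bar d^\beta$ is expandable. Each of its coefficients is an average of $d_l^\beta$ or of a coordinate of $f_k-f_l$. By Jensen's inequality, each coefficient satisfies
$$\pi_k^\beta|\bar d_k^\beta|^2\le c\sum_lG_{kl}W_l^\beta\big(|d_l^\beta|^2+|f_k-f_l|^2\big).$$
Lemma 1 then gives, again for each coefficient,
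$$\pi_k^\beta|\bar d_k^\beta|^2\le c\,G_{kk}\|d\|^2,\qquad\sum_kW_k\pi_k^\beta|\bar d_k^\beta|^2\le c\,\|d\|^2 .\tag{14}$$

*Step 3: the reduced problem.* In dimension $q-1$, take the rows $b_\alpha-b_\beta$ with conductances $W_k^\alpha\pi_k^\beta$. This list depends only on the original one. Form the data set
$$d'=\big(f',\ (d^\alpha-\bar d^\beta)_{\alpha,\beta}\big).$$
The map $d\mapsto d'$ is expandable, and it is bounded by the second inequality in (14). It sends the exact data of $y$ to the exact reduced data of $y'$.

Given $y'$, apply Lemma 1(c) with $t^\alpha_k=-b_\alpha(\delta)y_k'$. We have
$$|t^\alpha_k-t^\beta_l|\le|(b_\alpha(\delta)-b_\beta(\delta))y_k'|+c\,|y_k'-y_l'|.$$
Both statements of Lemma 1(c) now yield
$$\min_x\|d_\delta(x,y')\|^2\le c\,\mathcal E(y')+\sum_{\alpha,\beta,k}W^\alpha_k\pi^\beta_k\,|(b_\alpha(\delta)-b_\beta(\delta))y_k'|^2 .$$
Hence the resistances of the reduced problem at $\delta$ are at most $c\rho_k(\delta)$. After decreasing $\delta_0$, the induction hypothesis gives an expandable map that recovers $y'$ and satisfies (12).

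*Step 4: back substitution.* On exact data,
$$x_k=\sum_\beta\pi_k^\beta\big(\bar d_k^\beta-b_\beta(s)y_k'\big).$$
Insert the map that recovers $y'$. The result is expandable, and it satisfies (12) by (13), (14) and $\pi_k^\beta\le1$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let all models $(A_k,B_k,C_k,E_k)$ belong to a finite set $\mathcal M$. There is a constant $c$, depending only on $\mathcal M$, such that for every graph, all weights, every assignment of models and every follower $i$,
$$c^{-1}\mathcal I_i\le\Sigma_i\le c\,(1+\mathcal I_i).\tag{15}$$

*Proof.* The lower bound follows from (9). For the upper bound we construct a feasible $X$ in (8).

*Data.* Apply Lemma 3 to the following list. Take each row of the matrix $Y$ of each model, with conductance one at followers of that model and zero elsewhere. Add the $q$ coordinate rows, with conductances $a^0_k$. Then $\|d_s(y)\|=|\mathcal D(s)y|$, so the two meanings of $\rho_i$ agree.

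A vector $(g,e)$ in the codomain of $\mathcal D(s)$ defines a data set. Take $f=(\nabla^T\nabla)^{-1}\nabla^Te$, use $g$ for the model rows, and use $f$ for the coordinate rows. This map has norm at most one and sends $\mathcal D(s)y$ to $d_s(y)$. We compose with it and keep the $i$th output block without changing notation.

*Cutoffs.* Let $\Lambda$ be the finite set of eigenvalues in $\overline{\mathbb C}_+$ of the models in $\mathcal M$. Use Lemma 3 at each $\lambda\in\Lambda$, with common values of $\delta_0$ and $p$, and with $p$ at least every state dimension. Choose a stable, strictly proper scalar function $\varphi_\lambda$ such that:

- $1-\varphi_\lambda$ vanishes to order $p$ at $\lambda$;
- $\varphi_\lambda$ vanishes to order $p$ at the other points of $\Lambda$;
- $\varphi_\lambda\phi$ is stable and strictly proper for every $\phi$ in the set $\mathcal S$ belonging to $\lambda$.

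To obtain it, let $Q$ be the product of the denominators of these $\phi$ and the factors $(s-\mu)^p$, $\mu\in\Lambda\setminus\{\lambda\}$. Multiply $Q/(s+1)^T$ by the Taylor polynomial of degree $p-1$ of its reciprocal at $\lambda$. Taking $T$ large makes all the relative degrees as large as we wish.

*Points in $\mathbb C_+$.* Put $X^\lambda=\varphi_\lambda X[0]$ and $\tilde\varphi_\lambda=\varphi_\lambda$. Then $X^\lambda\mathcal D=\tilde\varphi_\lambda\mathsf e_i$ and $\|X^\lambda\|_2^2\le c\rho_i(\lambda)$. If $\lambda$ is an eigenvalue of $A_i$, this is at most $c\,\mathcal I_i$. Otherwise it is at most $c$, by (7).

*Points on the axis.* Put $\delta_m=2^{-m}\delta_0$, and let $\ell\ge0$ be the least integer with $\delta_\ell\le\lambda_{\min}(L)$. Define
$$H_m(s)=1-\Big(\frac{s-\lambda}{s-\lambda+\delta_m}\Big)^{p+1},$$
$$X^\lambda=\varphi_\lambda\Big[\sum_{m=0}^{\ell-1}(H_m-H_{m+1})\,X[j\delta_m]+H_\ell\,X[0]\Big].\tag{16}$$
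This map is stable, since $H_m-H_{m+1}$ vanishes to order $p+1$ at $\lambda$. The sum telescopes on exact data, so $X^\lambda\mathcal D=\tilde\varphi_\lambda\mathsf e_i$ with $\tilde\varphi_\lambda=\varphi_\lambda H_0$.

The last term in (16) has squared $H^2$ norm at most $c\,\delta_\ell\rho_i(\lambda)\le c$. For the other terms let $t_m=|j\omega-\lambda|/\delta_m$ and $\kappa_m=\min(t_m,1/t_m)$. On the axis,
$$|H_m-H_{m+1}|\le c\min(t_m^{p+1},t_m^{-1}).$$
By (11) and (12), the $m$th term has norm at most $c\,\kappa_m\,\rho_i(\lambda+j\delta_m)^{1/2}$. Moreover, $\sum_m\kappa_m^{1/2}\le c$ and $\int\kappa_m^{3/2}\,d\omega=c\,\delta_m$. The Cauchy–Schwarz inequality gives
$$\|X^\lambda\|_2^2\le c+c\sum_{m<\ell}\delta_m\,\rho_i(\lambda+j\delta_m).$$

For $t\in[\delta_{m+1},\delta_m]$, evaluate the left inverse $X[jt]$ at $s=\lambda+j\delta_m$. This shows that $\rho_i(\lambda+j\delta_m)\le c\,\rho_i(\lambda+jt)$. The last sum is therefore at most $c\int_0^{\delta_0}\rho_i(\lambda+jt)\,dt\le c\,\mathcal I_i$.

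*Remainder.* The function $\varphi_\infty=1-\sum_\lambda\tilde\varphi_\lambda$ vanishes to order $p$ on $\Lambda$. Thus $\varphi_\infty Y_i^{-1}$ is stable and strictly proper, with $H^2$ norm at most $c$. The map
$$X(g,e)=\sum_{\lambda\in\Lambda}X^\lambda(g,e)+\varphi_\infty Y_i^{-1}g_i\tag{17}$$
satisfies $X\mathcal D=\mathsf e_i$ and $\|X\|_2^2\le c(1+\mathcal I_i)$. ∎

### 4.2 Scalar Outputs with Arbitrarily Many Models

Theorem 1 treats each resonance in $\mathcal M$ separately, so it gives no uniform bound when all followers have different resonances. For scalar outputs this restriction can be removed. The tool is the corona theorem with a bound independent of the number of functions.

**Lemma 4** (Rosenblum [17], Tolokonnikov [18]). There is an absolute constant $c_0$ with the following property. If finitely many analytic functions satisfy $\delta^2\le\sum_\alpha|F_\alpha|^2\le1$ on $\mathbb C_+$, with $\delta>0$, then there are analytic $\psi_\alpha$ with $\sum_\alpha F_\alpha\psi_\alpha=1$ and $\sum_\alpha|\psi_\alpha|^2\le c_0^2\delta^{-8}$.

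**Theorem 2.** Let Assumptions 1 and 2 hold with $q=1$. Suppose that every follower has order at most $\nu$ and no eigenvalue in $\mathbb C_+$. Suppose also that every root $\mu$ of every $\tilde N_k$ satisfies $\operatorname{Re}\mu\le-\zeta|\mu|$, where $0<\zeta\le1$. Put $c_*=5c_0^2(128/\zeta^2)^{12\nu}$. Then (8) has a feasible $X$ with
$$\|X(j\omega)\|^2\le c_*\,\rho_i(j\omega)\quad\text{for almost every }\omega.\tag{18}$$
In particular, $\mathcal I_i\le\Sigma_i\le c_*\mathcal I_i$.

*Proof.* Index the branches to ground by $\alpha$, and let $k(\alpha)$ be the node of branch $\alpha$. Follower $k$ has a branch with $Y_\alpha=Y_k$. Each leader edge into $k$ is a branch with the constant $Y_\alpha=\sqrt{a_{kl}}$. Put
$$W_k(s)=\sum_{k(\alpha)=k}|Y_\alpha(s)|^2,\qquad g_k(s)=\int_0^\infty\kappa^2e^{-\kappa}\,G_{ik}(\kappa W(s))\,d\kappa .$$
Since $\rho_i(s)=G_{ii}(W(s))$, Lemma 1(a) and (b) give
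$$\sum_kg_kW_k=1,\qquad g_k\le3\rho_i,\qquad\sum_kg_kW_k|f_k-f_i|^2\le2\rho_i\,\mathcal E(f).\tag{19}$$

The average over $\kappa$ also makes $g_k$ vary slowly. Suppose that $W(s)\le KW(z)$ with $K\ge1$. Monotonicity and the substitution $t=K\kappa$ give
$$g_k(s)\ge K^{-3}\int_0^\infty t^2e^{-t/K}G_{ik}(tW(z))\,dt\ge K^{-3}g_k(z).\tag{20}$$

Fix $z\in\mathbb C_+$. Every root $\mu$ of $M_k$ has $\operatorname{Re}\mu\le0$, so
$$\frac{|j\omega-\mu|}{|z-\mu|}\le1+\frac{|j\omega-z|}{\operatorname{Re}z}\le\frac{2|j\omega+\bar z|}{\operatorname{Re}z}.$$
Every root $\mu$ of $\tilde N_k$ satisfies $|j\omega-\mu|\ge\zeta\max(|\omega|,|\mu|)$, so
$$\frac{|z-\mu|}{|j\omega-\mu|}\le\frac{|z|+|\omega|}{\zeta|\omega|}\le\frac{\sqrt2\,\big|j\omega+|z|\big|}{\zeta|\omega|}.$$
Both bounds are at least one. Hence $W(j\omega)\le|K_z(j\omega)|^{2\nu}W(z)$, where
$$K_z(s)=\frac{2(s+\bar z)}{\operatorname{Re}z}\cdot\frac{\sqrt2\,(s+|z|)}{\zeta s}.$$

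For a rational function without zeros or poles in $\mathbb C_+$, the logarithm of the modulus is the Poisson integral of its boundary values. This applies to $K_z$ and to each $Y_\alpha$. Also $|K_z(z)|^{2\nu}\le\Delta$, where $\Delta=(128/\zeta^2)^\nu$.

By (7), (19) and (20), the function $g_k(j\omega)$ is bounded and its logarithm is Poisson integrable. Let $O_k$ be the bounded outer function with $|O_k(j\omega)|^2=g_k(j\omega)$; see [19]. Taking the Poisson integral at $z$ of the logarithm of (20) gives
$$|O_k(z)|^2\ge\Delta^{-3}g_k(z).$$

Put $F_\alpha=Y_\alpha O_{k(\alpha)}$. The first identity in (19), applied at $z$, gives $\sum_\alpha|F_\alpha(z)|^2\ge\Delta^{-3}$. The same identity on the axis, together with Jensen's inequality, gives $\sum_\alpha|F_\alpha(z)|^2\le1$. Lemma 4 provides $\psi_\alpha$ with $\sum F_\alpha\psi_\alpha=1$ and $\sum|\psi_\alpha|^2\le c_0^2\Delta^{12}$.

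Split a vector in the codomain of $\mathcal D$ into branch entries $d_\alpha$ and entries $e$ on the edges between followers. Let $f$ be the least-squares potential for $e$, normalized by $f_i=0$. Then $\mathcal E(f)\le|e|^2$. Define
$$X(d,e)=\sum_\alpha\psi_\alpha\big(O_{k(\alpha)}d_\alpha-F_\alpha f_{k(\alpha)}\big).$$
On $\mathcal D(s)y$ we have $d_\alpha=Y_\alpha y_{k(\alpha)}$ and $f_k=y_k-y_i$, so the value is $y_i$. On the axis, (19) gives
$$|X(d,e)|\le c_0\Delta^6\big(\sqrt{3\rho_i}\,|d|+\sqrt{2\rho_i}\,|e|\big),$$
which proves (18). Finally, $X$ is bounded and analytic with square-integrable boundary values, so $X\in H^2$. ∎

## 5. Optimal Output Containment Control Problem

### 5.1 The Optimal Cost

Let $\Psi_i$ be the stabilizing solution of
$$A_i^T\Psi_i+\Psi_iA_i+C_i^TC_i=\gamma^{-1}\Psi_iB_iB_i^T\Psi_i,$$
and put $K_i=-\gamma^{-1}B_i^T\Psi_i$.

**Theorem 3.** Let Assumptions 1–3 hold.

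(a) The protocol $u_i=K_i\hat x_i+(\Gamma_i-K_i\Pi_i)\eta_i^*$, with $\hat x_i=\mathbb E[x_i\mid\mathcal Z_i(t)]$, attains $J_i^*$ for all followers simultaneously.

(b) If all models belong to a finite set $\mathcal M$, then
$$J_i^*\asymp1+\mathcal I_i,\tag{21}$$
with constants depending only on $\mathcal M$ and $\gamma$.

(c) If $C_i(sI-A_i)^{-1}B_i$ is right invertible and has no zeros in $\overline{\mathbb C}_+$, then $J_i^*\to\Sigma_i$ as $\gamma\to0$. If the hypotheses of Theorem 2 also hold, this limit lies between $\mathcal I_i$ and $c_*\mathcal I_i$.

*Proof.* Follower $i$ can compute $\hat x_i$ by a Kalman–Bucy filter for $\mathcal A$, once measurements and inputs are relayed along the edges. Put $\xi=\hat x_i-\Pi_i\eta_i^*$ and $\tilde u=u_i-\Gamma_i\eta_i^*$. Under any admissible protocol,
$$d\xi=(A_i\xi+B_i\tilde u)\,dt+F(t)\,d\beta,$$
where $\beta$ is the innovation Brownian motion. Neither $\beta$ nor $F(t)$ depends on any control. By (10), $F(t)$ converges to a matrix $F$ with
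$$FF^T=A_iP_{ii}+P_{ii}A_i^T+E_iE_i^T.\tag{22}$$

Also $\mathbb E|\bar e_i|^2-\mathbb E|C_i\xi|^2$ is independent of the controls and tends to $\Sigma_i$. What remains is a fully observed linear-quadratic problem. Its optimal average cost is attained by $\tilde u=K_i\xi$, which proves (a) and
$$J_i^*=\Sigma_i+\operatorname{tr}(\Psi_iFF^T).\tag{23}$$

For (b), choose $H_i$ with $A_i-H_iC_i$ Hurwitz. Let $Z>0$ solve $(A_i-H_iC_i)^TZ+Z(A_i-H_iC_i)=-2I$. By (22),
$$0\le\operatorname{tr}(ZFF^T)=-2\operatorname{tr}P_{ii}+2\operatorname{tr}(ZH_iC_iP_{ii})+\operatorname{tr}(E_i^TZE_i).$$
Since $\Sigma_i=\operatorname{tr}(C_iP_{ii}C_i^T)$, the middle term is at most $\operatorname{tr}P_{ii}+\|ZH_i\|^2\Sigma_i$. Hence $\operatorname{tr}P_{ii}\le c(1+\Sigma_i)$, and (23) gives $J_i^*\le c(1+\Sigma_i)$.

Conversely, $J_i^*\ge\Sigma_i$. Also $J_i^*$ is at least the full-information cost $\operatorname{tr}(E_i^T\Psi_iE_i)$, which is positive because $\Phi_i\ne0$. Theorem 1 now gives (21).

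Under the hypothesis of (c), the cheap-control theorem [20] states that $\Psi_i\to0$ as $\gamma\to0$. The matrix $F$ does not depend on $\gamma$, so (23) completes the proof. ∎

### 5.2 A Distributed Near-Optimal Protocol

In Theorem 3(a), each follower estimates the whole network upstream of it. The structure of (17) allows a much smaller controller.

**Theorem 4.** Let Assumptions 1–3 hold with a finite set $\mathcal M$ of models. Suppose that the edges between followers come in opposite pairs and form a connected graph. Then there is a linear time-invariant protocol with $J_i\le c\,J_i^*$ for every $i$. Each follower has at most
$$c\log\big(2+1/\lambda_{\min}(L)\big)$$
controller states, and each link carries at most this many scalar signals. The constant $c$ depends only on $\mathcal M$, $\gamma$ and the order of $S$. For unit weights the bound is $O(\log n)$.

*Proof.* Here $\mathcal A$ contains all followers, so the maps in (16) are the same for every $i$. Apart from its local term, (17) is a sum of at most $c(1+\ell)$ terms. Each is a stable scalar filter of bounded order, times a constant map made of at most $c$ solves and nodewise operations.

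Let $T_k=Y_kC_k(sI-A_k)^{-1}$. This matrix is stable. Indeed, if $A_k+E_kR$ is Hurwitz, then
$$T_k=(Y_kC_k-U_kR)(sI-A_k-E_kR)^{-1}.$$
Apply $X$ to $g_k=T_kB_ku_k$ and to $e=\dot z$, with the known leader terms removed from $\dot z$. Let $\hat y_i$ be the real part of the result.

Only $g_k$ and $(\nabla^Te)_k$ are needed at node $k$, and the latter is a sum over incident edges. Apply the scalar filters at the nodes, before the solves. By the freedom in choosing $\varphi_\lambda$, their products with each $T_kB_k$ are stable and strictly proper.

Up to exponentially decaying terms, $(g,e)=\mathcal Dy+(-U\dot w,\dot v)$. Thus $\hat y_i-y_i$ does not depend on the controls, and its stationary variance is at most $\|X\|_2^2\le c(1+\mathcal I_i)$. Use the local controller
$$\dot\xi_i=A_i\xi_i+B_iu_i+H_i(\hat y_i-C_i\xi_i),\qquad u_i=K_i\xi_i+(\Gamma_i-K_i\Pi_i)\hat\eta_i,$$
$$\dot{\hat\eta}_i=S\hat\eta_i+\sum_la_{il}(\hat\eta_l-\hat\eta_i),$$
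where $\hat\eta_l=\eta_l$ for leaders. The last equation is the standard leader observer, also used in [3]. It gives $\hat\eta_i-\eta_i^*\to0$ exponentially.

Each follower now forms a fixed stable loop, driven by $w_i$ and $\hat y_i-y_i$. The whole system is internally stable, and $J_i\le c(1+\mathcal I_i)$.

It remains to implement the solves. Replace each solve $\chi=G(W)b$ by the neighbor-to-neighbor dynamics
$$\dot\chi=\mu\big(b-(L_0+\operatorname{diag}W)\chi\big).$$
This multiplies the solve by $(I+sG(W)/\mu)^{-1}$. On the axis this factor has norm at most one, and it tends to $I$ locally uniformly as $\mu\to\infty$. Since the filters are strictly proper, the estimator converges to the ideal one in both $H^\infty$ and $H^2$.

For large $\mu$ the loop is therefore stable by the small-gain theorem. Its costs converge to the ideal costs, because the leaders' signals are bounded. Now apply (21). Finally, $1+\ell\le c\log(2+1/\lambda_{\min}(L))$, and for unit weights $1/\lambda_{\min}(L)\le\operatorname{tr}L^{-1}\le n^2$. ∎

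**Remark 2.** The parameters $\ell$ and $\mu$ and the nodewise coefficients depend on the network, and $\mu$ may be large. This gain acts only on filtered, communicated signals, so it does not amplify sensor noise as it grows.

## 6. Scaling Results and Examples

**Corollary 1 (one anchor in the plane).** Let the followers form a square grid with bidirectional unit edges, and let one of them have a unit edge from a leader. Under Assumptions 2 and 3, take their models from a finite set with no eigenvalue in $\mathbb C_+$. Then $\max_iJ_i^*$ is bounded independently of $n$.

*Proof.* Let $v(\omega)$ be the minimum of $\|Y(j\omega)^{-1}\|^{-2}$ over the models. Then
$$\rho_i(j\omega)\le[(L+vI)^{-1}]_{ii}\le c\log(1+1/v).$$
The second inequality is immediate for $v\ge1$. For $1/n\le v\le1$ it follows from the cosine eigenbasis of $L_0$. For $v\le1/n$ it follows from the $O(\log n)$ resistance of the grid [7].

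The function $1/v$ is $O(\omega^{-2})$ at infinity and has finitely many singularities, each of finite order. So the bound is integrable, and (21) applies. ∎

On planar grids the static estimation variance grows like $\log n$ [7]. For double integrators on the planar torus, the variance grows like $n$ under the fixed-gain local relative feedback of [10,11]. Communication thus changes the scaling.

In the next corollary and in Example 1, followers obey $M_k(d/dt)y_k=u_k+\dot w_k$ with scalar polynomials $M_k$. By Theorem 3(c), $\Sigma_i$ is then the optimal containment error under cheap control.

**Corollary 2 (identical integrators are the worst case).** Let all $M_k$ be monic of degree $\nu$, with no roots in $\mathbb C_+$. On every graph satisfying Assumption 1, $\Sigma_i\le c\,[L^{-1+1/(2\nu)}]_{ii}$, where $c$ depends only on $\nu$. The reverse inequality holds, up to such a constant, when every $M_k=s^\nu$.

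*Proof.* Let $Z_t$ be the killed Markov chain with generator $-L$, started at $i$. The Feynman–Kac formula gives
$$\rho_i(j\omega)=\mathbb E\int_0^\infty\mathbf 1_{\{Z_t=i\}}e^{-Q_t(\omega)}\,dt,\qquad Q_t(\omega)=\int_0^t|M_{Z_r}(j\omega)|^2\,dr .$$
Here $Q_t$ is a nonnegative polynomial of degree $2\nu$ with leading coefficient $t$.

Pólya's inequality [21] states that a monic polynomial of degree $d$ has modulus at most $b$ on a real set of measure at most $4(b/2)^{1/d}$. Hence every sublevel set of $Q_t$ has at most twice the measure of the corresponding set for $t\omega^{2\nu}$. It follows that $\mathcal I_i$ is at most twice its value for $M_k=s^\nu$, which is
$$\frac{[L^{-1+1/(2\nu)}]_{ii}}{2\nu\sin(\pi/(2\nu))}.$$
Theorem 2 completes the proof. ∎

**Example 1 (platoons).** Consider a directed path with unit weights. Number the followers $0,\dots,n-1$ from the tail, and let the leader be node $n$. Put
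$$S_l=\sum_{k\le l}|M_k(s)|^2,\qquad m(s)=\min\Big\{n,\ \min_{0\le l<n}(l+1/S_l)\Big\}.$$
Then $m/4\le\rho_0\le m$. For the upper bound, send a unit current to the leader, or split it among the branches at nodes $0,\dots,l$ in proportion to their conductances. For the lower bound, test (5) with $y_k=\max(1-k/l,0)$ and $l=\lceil m/2\rceil$. Three cases follow.

(i) Let every $h$th follower be a single integrator and the others double integrators, with $1\le h\le n$. For $|\omega|\le1$ one finds $m\asymp\min(n,\sqrt h/|\omega|,\omega^{-2})$. Therefore
$$\Sigma_0\asymp\sqrt h\,\big(1+\log(n/h)\big).$$

(ii) Let $M_k=(s^2+\omega_k^2)^2$, and put $x=|\omega|-1$ for $|\omega|\le3$. If all $\omega_k=1$, then $m\asymp\min(n,x^{-2})$ and $\Sigma_0\asymp n^{1/2}$. If $\omega_k=1+k/n$, then $S_l\asymp(l+1)(|x|+l/n)^4$. This gives $m\asymp\min(n^{2/3},x^{-2})$ and $\Sigma_0\asymp n^{1/3}$. Mistuning changes the exponent. Since all $n$ models differ, this case needs Theorem 2.

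(iii) Let $M_k=s-1$, except that $M_h=s+1$ for one $h<n$. Then $\rho_0(j\omega)\le1/(1+\omega^2)$ and $\rho_0(1)\asymp1+h$. Hence $J_0^*\asymp1+h$, however distant the leader is. A follower that lacks the unstable mode acts as an anchor for it.

The last two examples show that the extra hypotheses of Theorem 2 are needed. They also show that the constant in Theorem 1 cannot depend on the state dimensions alone.

**Example 2 (nearby unstable poles).** Let $Y_1=s-1$ and $Y_2=s-1-\varepsilon$, with $0<\varepsilon<1$. Take an edge of weight $\varepsilon^2$ from follower 2 to follower 1, and an edge of weight $\varepsilon^4$ from a leader to follower 2. Then $\mathcal I_1\le c\,\varepsilon^{-2}$.

A feasible $X=[\psi_1,\psi_2,\theta_1,\theta_2]$ satisfies
$$(s-1)\psi_1+\varepsilon\theta_1=1,\qquad(s-1-\varepsilon)\psi_2-\varepsilon\theta_1+\varepsilon^2\theta_2=0.$$
Evaluating the first equation at $1$ and the second at $1+\varepsilon$ gives
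$$\varepsilon^{-1}=|\theta_1(1)-\theta_1(1+\varepsilon)+\varepsilon\theta_2(1+\varepsilon)|\le c\,\varepsilon\|X\|_2 .$$
Thus $\Sigma_1\ge c^{-1}\varepsilon^{-4}$.

**Example 3 (lightly damped noise zeros).** Let $T\ge2$ be an integer and $\varepsilon=T^{-3}$. Follower 0 has $Y_0=s$ and receives edges of weight $T^2$ from followers $k=1,\dots,T^4$. Each of these has a leader edge of weight $T^{-4}$, and
$$Y_k=\frac{T^{-2}(s+1)^3}{(s+\varepsilon)^2+k^2\varepsilon^2}.$$
For $|\omega|\le T$, some $k\varepsilon$ lies within $\varepsilon$ of $|\omega|$, and then $|Y_k(j\omega)|^2\ge T^2/16$. So $\rho_0(j\omega)\le17/T^2$ in this band, and $\rho_0(j\omega)\le\omega^{-2}$ outside it. Hence $\mathcal I_0=O(1/T)$.

At $s=1$, however, the total conductance to ground is at most $66$. By (9), $\Sigma_0\ge1/33$.

## 7. Conclusions

For any finite set of follower models satisfying Assumptions 2 and 3, the optimal containment cost under noisy relative sensing is comparable to one plus the resistance index, uniformly over all leader-rooted weighted digraphs. For scalar outputs without exponentially unstable modes, the estimation law needs only a bound on the order and on the damping of the noise zeros. Questions about anchors, sensor precision and the arrangement of different vehicles thereby become questions about resistor networks.

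The constants obtained here are large, and that of Theorem 2 is exponential in the order, so the results are scaling laws rather than numerical predictions. Sharp constants, noisy communication and the learning of unknown models are not treated.
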